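# Parity Splitting + PPI: Minimax Rates for the Novel Mass with a Black-Box Novelty Detector

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a learned novelty detector and an unlabeled pool can help in estimating the novel mass $\pi_{\rm nov}$, the probability of the labels absent from an i.i.d. labeled sample of size $n$. The learner is a black box that is fitted on subsets of this sample and has detection error at most $\epsilon$ on every training set. We determine the minimax mean squared error over distributions and such learners, up to constants, for every fixed number of fits. With an unlimited pool and $n^{-2/3}\le\epsilon\le 1/2$, it is (i) $\sqrt\epsilon/n$ for one fit, (ii) $\epsilon^{1-1/R}/n$ for $R\ge2$ fits whose training sets are chosen in advance without reading the labels, and (iii) $\epsilon/n$ for two or more unrestricted fits. The last rate is attained by *parity splitting*, which couples two random halves of the sample and reduces the problem exactly to two ordinary Prediction-Powered Inference (PPI) problems. It also gives two-sided finite-sample intervals that are valid for every learner, uniformly over the pool size.

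## 1 Introduction

The operator of an open-set classifier needs to know how often it will meet a label that has never been annotated. From labels alone, the Good–Turing estimator answers this with mean squared error $O(1/n)$, which is minimax optimal (Good, 1953; McAllester & Schapire, 2000; Rajaraman et al., 2017). An operator who also has a good novelty detector and many unlabeled inputs should be able to do better.

Ngnie's CP-POL pipeline has these ingredients: a training split, a calibration anchor and an unlabeled pool. Its bounds on $\pi_{\rm nov}$ (Theorems 3.8 and 3.12 there) are one-sided, and their sampling margin does not shrink as the detector improves. PPI (Angelopoulos et al., 2023) suggests that a detector with error $\epsilon$ should give squared error $\epsilon/n$. The obstacle is that *the labeled sample defines the target*. A detector trained on the whole sample leaves no data for measuring its errors. A detector trained on part of it treats some observed labels as novel, so it measures a different quantity.

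Several lines of work come close. Blanchard et al. (2010) bound a novelty proportion from an inlier sample and an unlabeled sample. Xie et al. (2025) combine features with Good–Turing $p$-values and use label-dependent splits, with prediction sets as the goal. Feldman et al. (2026) estimate probabilities of data-dependent events, including the missing mass in a selected region, without a pool. Cross-prediction (Zrnic & Candès, 2024) reuses labels for training when the target is a fixed parameter. Limits of black-box inference and cross-validation are studied for other targets by Balakrishnan et al. (2023), Luo & Barber (2024) and Nachum et al. (2025). We know of no earlier minimax analysis of the missing mass with a learned detector.

We determine how far such pipelines can be improved. First, two fits suffice for the full PPI rate if their training sets are coupled through the labels. Second, no number of fits improves that rate. Third, one fit is polynomially worse, and so is any fixed number of fits on sets chosen without the labels; we find the exact exponents. Fourth, a training/calibration split in fixed proportions, or cross-fitting with a fixed number of equal folds, cannot improve in the worst case on the better of Good–Turing and simply averaging the detector over the pool.

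## 2 Setup and notation

Let $D=((X_i,Y_i))_{i\in[n]}$ be i.i.d. from $P$ on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ countable. Let $\tilde X_1,\dots,\tilde X_N$ be an independent i.i.d. pool from $P_X$, with $n,N\ge1$. For $S\subseteq[n]$, write $D_S$ for the corresponding multiset of examples and $\mathcal Y_S$ for its set of labels. As in CP-POL,
$$\mathcal Y_{\rm obs}=\mathcal Y_{[n]},\qquad \pi_{\rm nov}=P(Y\notin\mathcal Y_{\rm obs}).$$
The symbol $P$ always integrates over a fresh pair $(X,Y)$, so $\pi_{\rm nov}$ is random.

A *learner* $\mathcal A$ is a deterministic map from finite multisets $T$ of examples to detectors $\mathcal A(T):\mathcal X\to[0,1]$, where $1$ means NOVEL. Its error is
$$\operatorname{err}(T)=P\big|\mathcal A(T)(X)-\mathbf 1\{Y\text{ does not occur in }T\}\big|.$$
The pair $(P,\mathcal A)$ is *$\epsilon$-accurate* if $\operatorname{err}(T)\le\epsilon$ for every $T$. Throughout, $0<\epsilon\le1/2$.

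A *procedure* sees $D$, the pool and a random seed, and may know $\epsilon$. To make a *fit*, it chooses $S\subseteq[n]$ and receives the entire function $\mathcal A(D_S)$. Its choices may depend on everything it has seen, and it ends by reporting an estimate $\hat\pi$. We consider two restrictions.

- A procedure is *blind* if its sets $S_1,\dots,S_R$ depend only on the seed and the features. Its final estimate may still use all labels and detectors.
- A blind procedure is *$\kappa$-balanced* if its $R$ sets are distinct and every nonempty cell of their Venn diagram in $[n]$ has at least $\kappa n$ indices. Splits in fixed proportions and $R$-fold cross-fitting are examples.

The *worst-case risk* is the supremum of $\mathbb E(\hat\pi-\pi_{\rm nov})^2$ over $\epsilon$-accurate pairs on $\mathcal X=\mathcal Y=\{0,1,2,\dots\}$. The upper bounds hold on any feature space. All rates will have the form
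$$\rho_\gamma=\min\Big\{\epsilon^2,\frac{\epsilon^\gamma}{n}\Big\}+\frac1{n+N}.$$

## 3 Theoretical framework

### 3.1 Parity splitting

#### 3.1.1 The split and operational procedure

**Definition 3.1** (Parity split). *Let $U_1$ be a uniformly random subset of $[n]$, independent of the data. Let $F$ contain the first index at which each observed label occurs, and put $U_2=U_1\,\triangle\, F$. For $j=1,2$, define*
$$O_j=\{y: y\text{ occurs an odd number of times in }D_{U_j}\},$$
$$S_j=\{i\in U_j:Y_i\in O_j\},\qquad V_j=[n]\setminus U_j.$$

**Lemma 3.2** (Exact decomposition). *For every label $y$,*
$$\mathbf 1\{y\notin\mathcal Y_{\rm obs}\}=\mathbf 1\{y\notin O_1\}+\mathbf 1\{y\notin O_2\}-1.\tag{3.1}$$
*For each $j$, the set $O_j$ and the training data $D_{S_j}$ are functions of $D_{U_j}$. Given $(U_j,D_{U_j})$, the examples indexed by $V_j$ are i.i.d. from $P$.*

*Proof.* Passing from $U_1$ to $U_2$ changes the count of each observed label by exactly one. So $O_1$ and $O_2$ partition $\mathcal Y_{\rm obs}$, which is (3.1). The second claim holds by definition. For fixed $D$, the map $U\mapsto U\triangle F$ permutes the subsets of $[n]$. Hence $U_2$, like $U_1$, is uniform given $D$ and is therefore independent of $D$. This gives the last claim. $\square$

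Thus the two training sets together contain every observed label, and each has its own independent validation sample of about $n/2$ points.

---

**Algorithm 1** Parity-split PPI

1. Draw the split of Definition 3.1 and fit $f_j=\mathcal A(D_{S_j})$ for $j=1,2$.
2. Set $g=f_1+f_2-1$ and $r_j(x,y)=\mathbf 1\{y\notin O_j\}-f_j(x)$.
3. With empty averages taken to be zero, return
$$\hat\pi_N=\frac1N\sum_{l=1}^N g(\tilde X_l)+\sum_{j=1}^2\frac1{|V_j|}\sum_{i\in V_j}r_j(X_i,Y_i).$$

---

#### 3.1.2 Finite-sample guarantee

**Theorem 3.3** (Two fits attain the PPI rate). *For every $\epsilon$-accurate pair,*
$$\mathbb E(\hat\pi_N-\pi_{\rm nov})^2\le\frac{16\epsilon}{n}+\frac{\mathbb E\pi_{\rm nov}+2\epsilon}{N}.$$
*If we assume only $\mathbb E\operatorname{err}(D_{S_j})\le\epsilon$ for $j=1,2$, the bound holds with $4e^{-n/8}$ added.*

*Proof.* By (3.1), $\pi_{\rm nov}=Pg+Pr_1+Pr_2$. Write $\hat\pi_N-\pi_{\rm nov}=E_0+E_1+E_2$ for the errors of the three averages, and put $\epsilon_j=P|r_j|=\operatorname{err}(D_{S_j})$.

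Given $(D,U_1)$, the term $E_0$ is centered, so it is orthogonal to $E_1+E_2$. Since $|g|\le1$, its conditional variance is at most $P|g|/N\le(\pi_{\rm nov}+\epsilon_1+\epsilon_2)/N$.

Lemma 3.2 and $|r_j|\le1$ give
$$\mathbb E E_j^2\le\mathbb E\frac{\epsilon_j}{\max\{1,|V_j|\}},\qquad |V_j|\sim{\rm Bin}(n,1/2).$$
If $\epsilon_j\le\epsilon$, this is at most $2\epsilon\,\mathbb E(1+|V_j|)^{-1}\le4\epsilon/n$. In general it is at most $4\mathbb E\epsilon_j/n+\Pr(|V_j|<n/4)$, and the last probability is at most $e^{-n/8}$. Finish with $(E_1+E_2)^2\le2E_1^2+2E_2^2$. $\square$

**Discussion** The algorithm does not use $\epsilon$. It is a randomized extension of Good–Turing. Indeed, take $f_j\equiv1$ and replace $1/|V_j|$ by $2/n$. The probability $\Pr(i\in V_j,\,Y_i\in O_j\mid D)$ is $0$ if $Y_i$ occurs once and $1/4$ otherwise. Averaging over the split therefore returns the fraction of examples whose label occurs once. Parities of counts also appear, as alternating signs, in the estimator of Good & Toulmin (1956).

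### 3.2 Two-sided anytime bounds for a streaming pool

Let $\hat\epsilon_j$ be the average of $|r_j|$ over $V_j$, and let $\hat g_t$ be the average of $|g|$ over the first $t$ pool points. Put $\psi(a,m,L)=2\sqrt{aL/m}+4L/m$, with $\psi=\infty$ if $m=0$.

**Theorem 3.4** (Time-uniform interval). *For every $P$, every learner and every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\ge1$,*
$$|\hat\pi_t-\pi_{\rm nov}|\le\sum_{j=1}^2\psi\Big(\hat\epsilon_j,|V_j|,\log\frac{16}\delta\Big)+\psi\Big(\hat g_t,t,\log\frac{8t(t+1)}\delta\Big).$$

*Proof.* Let $a$ be the average of $m$ i.i.d. $[0,1]$-valued variables with mean $p$. Hoeffding (1963, Theorem 1) gives $\Pr(m\,{\rm kl}(a\|p)>L)\le2e^{-L}$, where ${\rm kl}$ is the binary relative entropy. By Taylor's theorem, ${\rm kl}(a\|p)\ge(a-p)^2/(2\max\{a,p\})$. Outside the exceptional event, therefore,
$$|a-p|\le\sqrt{2aL/m}+2L/m.$$
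Apply this to the positive and negative parts of i.i.d. variables $Z_i\in[-1,1]$. With probability at least $1-4e^{-L}$, their average is within $\psi(\frac1m\sum_i|Z_i|,m,L)$ of their mean.

Use this for each validation average given $(U_j,D_{U_j})$, and for each pool average given $(D,U_1)$. The failure probabilities sum to $\delta/2+\sum_{t\ge1}\delta/(2t(t+1))=\delta$. $\square$

No accuracy, margin or dominance condition is needed for validity. A poor detector only widens the interval.

### 3.3 Fundamental limit for any number of fits

**Theorem 3.5** (Optimality). *Every procedure has worst-case risk at least $2^{-11}\rho_1$.*

*Proof.* We use Le Cam's method. Let $Y=0$ with probability $1-w$, and otherwise let $Y$ be uniform on $[M]$. On $\{Y_1=0\}$ we have $|\pi_{\rm nov}-w|\le n/M$.

Suppose that $w_0$ and $w_1=w_0+\Delta\le1/2$ share a learner, and that the laws $\mathbb P_0,\mathbb P_1$ of the observations satisfy ${\rm KL}(\mathbb P_1\|\mathbb P_0)\le1/12$. By Pinsker's inequality, $\mathbb P_0\wedge\mathbb P_1$ gives $\{Y_1=0\}$ mass at least $1/4$. On that event the two squared errors sum to at least $\Delta^2/2-o(1)$ as $M\to\infty$. So the worst-case risk is at least $\Delta^2/16$. We apply this twice, using ${\rm kl}(w_1\|w_0)\le\Delta^2/(w_0(1-w_0))$.

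First let $X$ be constant, and let $\mathcal A(T)\equiv\mathbf 1\{0\text{ does not occur in }T\}$. Its error is at most $w$. Take $w_0=\epsilon/2$ and $\Delta=\frac18\min\{\epsilon,\sqrt{\epsilon/n}\}$. The pool carries no information, and the divergence is at most $1/24$.

Next let $X=Y$ and $\mathcal A(T)(x)=\mathbf 1\{x\text{ is not a label of }T\}$. Its error is zero. Take $w_0=1/4$ and $\Delta=1/(8\sqrt{n+N})$. The divergence is at most $1/12$. The larger of the two resulting bounds is at least $2^{-11}\rho_1$. $\square$

## 4 Prediction-Powered Inference with one fit or with blind fits

### 4.1 Finite-sample guarantees

We need a version of the standard Good–Turing variance calculation for a random set of labels.

**Lemma 4.1** (Restricted Good–Turing). *Let $N_y$ be the label counts in $a\ge4$ i.i.d. draws with probabilities $p_y$. Let $\mathcal C$ be an independent random set with $\Pr(y\in\mathcal C)\le(mp_y)^k$ for all $y$, where $m>0$ and $k\ge0$ is an integer. Put $Z_y=a^{-1}\mathbf 1\{N_y=1\}-p_y\mathbf 1\{N_y=0\}$. Then*
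$$\mathbb E\Big(\sum_{y\in\mathcal C}Z_y\Big)^2\le C_k\,\frac{m^k}{a^{k+1}}.$$

*Proof.* For $y\ne z$ and $u=p_y+p_z$, direct computation gives
$$\mathbb EZ_y^2=\frac{p_y(1-p_y)^{a-1}}a+p_y^2(1-p_y)^a,\qquad \mathbb EZ_yZ_z=p_yp_z(1-u)^{a-2}\Big(u^2-\frac1a\Big).$$
Drop the negative term $-1/a$ and use $\Pr(y,z\in\mathcal C)\le(mu)^k$. For $x\in[0,1]$ and integers $r\ge0$, we have $x^r(1-x)^{a-2}\le x^re^{-ax/2}\le r!(2/a)^r$. So the diagonal terms sum to $O_k(m^ka^{-k-1})$, and the other terms sum to at most $O_k(m^ka^{-k-2})$. $\square$

**Theorem 4.2** (Upper bounds). *For each integer $k\ge1$, some blind procedure with at most $k+1$ fits has worst-case risk at most $C_k\,\rho_{k/(k+1)}$. For $k=1$, one fit suffices.*

*Proof.* If $N\le n$, use Good–Turing. Its risk is $O(1/n)$ by Lemma 4.1 with $\mathcal C=\mathcal Y$ and exponent $0$, the case $n<4$ being trivial.

Now let $N>n$. The *plug-in* estimator averages $\mathcal A(D)$ over the pool and has risk at most $\epsilon^2+1/N$. This proves the claim if $\epsilon<1/n$ or $n<8k$. In the remaining case it suffices to attain $C_k(\epsilon^{k/(k+1)}/n+1/N)$, since we may choose the estimator with the better bound.

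Split $[n]$ into blocks $B_1,\dots,B_k$ of size $m=\lceil n\epsilon^{1/(k+1)}/(4k)\rceil$ and a remainder $A$, so that $|A|\ge n/2$. Put $B_0=\varnothing$. For $0\le j\le k$ and $J\subseteq[k]$, define
$$f_j=\mathcal A(D_{A\cup B_j}),\quad I_j(y)=\mathbf 1\{y\notin\mathcal Y_{A\cup B_j}\},\quad f_J=f_0\prod_{j\in J}f_j,\quad I_J=I_0\prod_{j\in J}I_j.$$
Then $\pi_{\rm nov}=PI_{[k]}$ and $P|f_J-I_J|\le(k+1)\epsilon$. With $\mathcal C=\bigcap_{j=1}^k\mathcal Y_{B_j}$, expanding $I_0\prod_{j=1}^k(1-I_j)$ gives
$$(-1)^k\pi_{\rm nov}=P(Y\in\mathcal C\setminus\mathcal Y_A)-\sum_{J\subsetneq[k]}(-1)^{|J|}PI_J.\tag{4.1}$$

Estimate the first term by $|A|^{-1}$ times the number of labels in $\mathcal C$ that occur exactly once in $D_A$. By Lemma 4.1, the mean squared error is $O_k(m^k/n^{k+1})$.

For $J\subsetneq[k]$, pick $j\in[k]\setminus J$. Estimate $PI_J$ by the pool average of $f_J$ plus the average of $I_J-f_J$ over $B_j$. Neither $f_J$ nor $I_J$ depends on the data in $B_j$, so the mean squared error is at most $1/N+(k+1)\epsilon/m$.

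Substituting in (4.1) gives risk $O_k(m^k/n^{k+1}+\epsilon/m+1/N)$. Since $\epsilon\ge1/n$, we have $m\asymp_k n\epsilon^{1/(k+1)}$, and the bound follows. When $k=1$, only $f_0$ is used. $\square$

### 4.2 Fundamental limits

These exponents cannot be improved by any way of processing the detectors.

**Theorem 4.3** (Lower bounds). *There are positive constants $c$, $c_R$ and $c_{R,\kappa}$ such that, for all $n$, $N$ and $\epsilon$, the worst-case risk is at least:*

*(i) $c\min\{\epsilon^2,\sqrt\epsilon/n\}$ for every procedure with at most one fit, blind or not;*

*(ii) $c_R\min\{\epsilon^2,\epsilon^{1-1/R}/n\}$ for every blind procedure with at most $R$ fits, where $R\ge2$;*

*(iii) $c_{R,\kappa}\min\{\epsilon^2,1/n\}$ for every $\kappa$-balanced procedure with $R$ fits.*

The proof is in Appendix A. It uses only binary detectors and a known feature distribution.

**Corollary 4.4** (Minimax rates). *For all $n,N\ge1$ and $0<\epsilon\le1/2$, the least worst-case risk has the following order.*

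| Procedures allowed | Minimax risk | Constants |
|---|---|---|
| one fit | $\rho_{1/2}$ | absolute |
| $R\ge2$ blind fits | $\rho_{1-1/R}$ | depend on $R$ |
| two or more unrestricted fits | $\rho_1$ | absolute |

*Proof.* The lower bounds are Theorems 3.5 and 4.3. The first two upper bounds are Theorem 4.2. For the third, use Good–Turing if $N\le n$. Otherwise use whichever of Algorithm 1 and the plug-in has the smaller bound. $\square$

**Discussion** Take $\epsilon=n^{-1/2}$ and $N\ge n^{3/2}$. A split in fixed proportions and ten-fold cross-fitting both have worst-case risk at least of order $n^{-1}$, which needs no detector at all. The best single fit gives $n^{-5/4}$, and a second blind fit does not improve this. With $R\ge2$ blind fits the rate is $n^{-3/2+1/(2R)}$. Two parity-coupled fits give $n^{-3/2}$.

The lower bound rests on a confounding. In the pool, a novel point missed by several detectors looks like a point of a rare class that all of them were trained on. Blind splits cannot prevent rare classes from straddling training sets. The parity split does, since no class belongs to both $S_1$ and $S_2$.

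## 5 Discussion

### 5.1 Limitations and Interpretations

**Sampling model** Labels are missing here by chance, because the labeled sample comes from the test distribution. The results do not cover classes that are excluded from annotation by design.

**Black-box access** Fits are made on subsets of the labeled data, and the learner's internals are hidden. For $R\ge2$, the hard learner has blind spots that change with its training set. Stable learners may allow better blind rates.

**Worst-case comparison** Algorithm 1 improves the worst-case Good–Turing rate. It need not be better for each distribution, particularly when $\pi_{\rm nov}$ is much smaller than $\epsilon$. We report no experiments.

### 5.2 Future Research Directions

Our constants for blind procedures deteriorate quickly with $R$. Fitting all $2^n$ subsets is blind and can reproduce Algorithm 1, but we do not determine how fast $R$ must grow to reach $\rho_1$. The sharp constant in the two-fit rate is also open.

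### 5.3 Conclusion

An accurate novelty detector can deliver the full PPI gain for the novel mass. With a fixed number of black-box fits, blind training sets fall polynomially short of that gain, and two label-coupled training sets attain it.

## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., & Zrnic, T. (2023). Prediction-powered inference. *Science*, 382.

Balakrishnan, S., Kennedy, E. H., & Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Blanchard, G., Lee, G., & Scott, C. (2010). Semi-supervised novelty detection. *JMLR*, 11.

Feldman, V., Kale, S., Raman, V., Talwar, K., & Tewari, A. (2026). A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1.

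Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*, 40.

Good, I. J., & Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, 58.

Luo, Y., & Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

McAllester, D., & Schapire, R. E. (2000). On the convergence rate of Good–Turing estimators. *COLT*.

Nachum, I., Urbanke, R., & Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

Ngnie, C. CP-POL + PPI: Conformal guarantees in partially-observed label space. https://openreview.net/forum?id=GEy2BtBQKa.

Rajaraman, N., Thangaraj, A., & Suresh, A. T. (2017). Minimax risk for missing mass estimation. *ISIT*.

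Xie, T., Zhou, Y., Liang, Z., Favaro, S., & Sesia, M. (2025). Conformal inference for open-set and imbalanced classification. arXiv:2510.13037.

Yi, J., & You, L. (2026). The price of similarity in Good–Turing estimation. arXiv:2611.38912.

Zrnic, T., & Candès, E. J. (2024). Cross-prediction-powered inference. *PNAS*, 121.

## A Detailed proof of Theorem 4.3

Below, $c$ and $C$ are positive constants that depend only on $R$. Estimates may be assumed to lie in $[0,1]$.

### A.1 Reduction to a Bayesian experiment

There are *regular types* $y\in[n]$ and *solitary types* $J\subseteq[R]$. A solitary point of type $J$ will have a label of its own and will be missed by the fits in $J$. With independent ${\rm Beta}(4,4)$ variables $\beta_y$ and $\beta_J$, give the types the probabilities
$$p_y=\frac{1+\beta_y}{4n},\qquad \eta_J=\frac{\epsilon(1+\beta_J)}{2^{R+2}}\quad(J\neq\varnothing),\qquad \eta_\varnothing=1-\sum_yp_y-\sum_{J\ne\varnothing}\eta_J.$$
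Let $\theta=((p_y)_y,(\eta_J)_{J\ne\varnothing})$. We always have
$$\frac1{4n}\le p_y\le\frac1{2n},\qquad\sum_{J\ne\varnothing}\eta_J\le\frac\epsilon2,\qquad \sum_J\eta_J\ge\frac12,\qquad\eta_\varnothing\ge\frac14.\tag{A.1}$$

Given $\theta$, draw i.i.d. types $\tau_1,\dots,\tau_n$. Let $\Pi$ be the partition of $[n]$ that groups indices of the same regular type and leaves each solitary index alone. A *design* is a map $\Pi\mapsto(S_1,\dots,S_R)$. Define the *patterns*
$$\sigma_i=\{j:i\in S_j\},\qquad\sigma(y)=\bigcup_{i:\tau_i=y}\sigma_i.$$
The statistician observes $W=(W_i)_{i\in[n]}$ and $\mu=(\mu_J)_{J\subseteq[R]}$, where
$$W_i=\begin{cases}\tau_i&\text{if }\tau_i\text{ is regular},\\ \tau_i\cup\sigma_i&\text{if }\tau_i\text{ is solitary},\end{cases}\qquad \mu_J=\eta_J+\sum_{y:\sigma(y)=J}p_y.$$
The target is $\pi^*=1-\sum_{y\text{ drawn}}p_y$. Let $\mathsf B$ be the least mean squared error of a function of $(W,\mu)$. It depends on the design.

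**Lemma A.1** (Reduction). *A procedure with one fit has worst-case risk at least $\inf\mathsf B$, taken over all designs with $R=1$. A blind procedure that uses $R$ distinct sets has worst-case risk at least $R^{-R}\inf\mathsf B$, taken over the constant designs it can select.*

*Proof.* We build a random pair $(P,\mathcal A)$ on $[M]$ and let $M\to\infty$.

*The instance.* Draw $\theta$, and then i.i.d. types $\tau(x)$ for $x\in[M]$. Points of one regular type form a class, and each solitary point forms its own class. Name the nonempty classes by a uniformly random injection into $[M]$. Under $P$, the feature $X$ is uniform on $[M]$ and $Y$ is the name of its class.

Independently, attach an i.i.d. uniform value $h(T)\in[R]$ to each of the countably many multisets $T$. Set $\mathcal A(T)(x)=0$ if the label of $x$ occurs in $T$, or if $x$ is solitary and $h(T)\in\tau(x)$. Otherwise set $\mathcal A(T)(x)=1$.

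This learner errs only at solitary points of nonempty type. By (A.1) and the law of large numbers, the pair is $\epsilon$-accurate with probability $1-o(1)$. The loss is bounded, so the worst-case risk is at least the average risk minus $o(1)$. For the same reason we may condition on $X_1,\dots,X_n$ being distinct. Put $\tau_i=\tau(X_i)$.

*The design.* We may generate the names by drawing a uniform list of $n$ distinct names and giving its initial entries to the observed classes in order of appearance. Let $\omega$ consist of this list, the seed, the features $X_i$ and the pool. Then $\omega$ is independent of $(\theta,\tau_1,\dots,\tau_n)$, and $D$ is a function of $(\omega,\Pi)$. For fixed $\omega$, the procedure therefore uses a design, which is constant if the procedure is blind.

The multisets $D_{S_j}$ are distinct and are chosen independently of $h$. So the event $H=\{h(D_{S_j})=j\text{ for all }j\}$ has probability $R^{-R}$ and is independent of $\theta$, the types and $\omega$.

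*The detectors.* On $H$, consider the set $\{j:\mathcal A(D_{S_j})(x)=0\}$. At $x=X_i$ it equals $\sigma(W_i)$ if $i$ is regular, and $W_i$ if $i$ is solitary. At the other $M-n$ points these sets are i.i.d. with law $\mu$, given $(\theta,W,\omega)$. Hence the conditional law of the output depends only on $(W,\mu,\omega)$. By Jensen's inequality, its mean squared error for $\pi^*$ given $(H,\omega)$ is at least $\mathsf B$ for the design used.

Finally, $M\pi_{\rm nov}\sim{\rm Bin}(M-n,\pi^*)$ given $(\theta,W,\omega)$. Thus $\mathbb E|\pi_{\rm nov}-\pi^*|\to0$, which completes the proof. $\square$

### A.2 A direction that the pool cannot see

For a nonempty family $\mathcal B$ of subsets of $[R]$, define
$$d_J=\sum_{\varnothing\ne\mathcal F\subseteq\mathcal B:\ \bigcup\mathcal F=J}(-1)^{|\mathcal F|+1}.$$
Then $\sum_J|d_J|\le C$, and
$$\sum_Jd_J=1,\qquad\sum_{J:\,J\cup\sigma=K}d_J=0\quad\text{whenever }\sigma\in\mathcal B\text{ and }K\supsetneq\sigma.\tag{A.2}$$
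The first identity is the binomial theorem. For the second, the subfamilies with $\sigma\cup\bigcup\mathcal F=K$ are all nonempty, and adding or removing $\sigma$ pairs them off with opposite signs. In particular, if $\varnothing\in\mathcal B$, then $d_J=0$ for all $J\ne\varnothing$.

Let $\bar W$ be $W$ with every solitary entry replaced by one common symbol. It determines $\Pi$ and all patterns. For $\lambda>0$ and $s\ge0$, call $\bar W$ *$(\lambda,s)$-good* if some nonempty $\mathcal B$ satisfies:

(a) at most $s$ solitary indices have $\sigma_i\notin\mathcal B$;

(b) whenever $d_J\ne0$, the set $\mathcal K_J$ of regular types that have $\sigma(y)=J$ and are drawn between $1$ and $R$ times has at least $\lambda$ elements.

**Lemma A.2** (Information bound). *Let $G$ be the event that $\bar W$ is $(\lambda,s)$-good. Then*
$$\mathsf B\ge\frac{c\,\Pr(G)^2}{n^2/\lambda+s/\epsilon+1/\epsilon^2}.$$

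*Proof.* We adapt the integration by parts behind the van Trees inequality (Gill & Levit, 1995), which Yi & You (2026) also apply to a random Good–Turing target. Here the direction of differentiation depends on the observation. Assume $\Pr(G)>0$, so that $\lambda\le n$.

*Step 1: the direction.* For each good value of $\bar W$, fix a family $\mathcal B$ satisfying (a) and (b). Define a vector $v$ in $\theta$-space by
$$v_J=d_J\quad(J\ne\varnothing),\qquad v_y=-d_J/|\mathcal K_J|\quad(y\in\mathcal K_J,\ d_J\ne0),$$
with all other coordinates zero. For a fixed value $w$ of $W$, the quantities $\mu$ and $\pi^*$ are affine in $\theta$. By (A.2) and (b),
$$\partial_v\eta_\varnothing=d_\varnothing,\qquad\partial_v\mu=0,\qquad\partial_v\pi^*=1,\qquad\sum_yv_y^2\le C/\lambda.\tag{A.3}$$

*Step 2: integration by parts.* The likelihood of $w$ is $\prod_i\ell_i$, where
$$\ell_i=p_{w_i}\quad(i\text{ regular}),\qquad \ell_i=\sum_{J:\,J\cup\sigma_i=w_i}\eta_J\quad(i\text{ solitary}).$$
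Let $q_w(\theta)$ be this likelihood times the prior density. It is a compactly supported $C^2$ function of $\theta$, because the ${\rm Beta}(4,4)$ density vanishes to third order at its endpoints.

Any estimate $\hat\pi(w,\mu)$ is constant along lines in direction $v$. Integrating by parts on these lines gives
$$\int(\hat\pi-\pi^*)\,\partial_vq_w\,d\theta=\int q_w\,d\theta.$$
Sum over good $w$ and apply Cauchy–Schwarz. This yields $\Pr(G)^2\le\mathsf B\,\mathcal I$, where
$$\mathcal I=\mathbb E\big[\mathbf 1_G(\partial_v\log q_W)^2\big]=\mathbb E\big[-\mathbf 1_G\,\partial_v^2\log q_W\big].$$
The second equality uses $\int\partial_v^2q_w\,d\theta=0$. Put $\phi(u)=3u^{-2}+3(1-u)^{-2}$, whose mean under ${\rm Beta}(4,4)$ is $42$. Each $\ell_i$ is affine in $\theta$, so
$$-\partial_v^2\log q_w=16n^2\sum_yv_y^2\phi(\beta_y)+\frac{4^{R+2}}{\epsilon^2}\sum_{J\ne\varnothing}d_J^2\phi(\beta_J)+\sum_i\Big(\frac{\partial_v\ell_i}{\ell_i}\Big)^2.\tag{A.4}$$

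*Step 3: the prior terms.* The second term of (A.4) contributes at most $C/\epsilon^2$ to $\mathcal I$.

For the first term, fix $w$, a type $y$ with $v_y\ne0$, and all coordinates of $\theta$ except $p_y$. As $p_y$ ranges over its support, the product of the at most $R$ factors equal to $p_y$ varies by a ratio of at most $2^R$. Any other factor that depends on $p_y$ contains $\eta_\varnothing$ as a summand. It is therefore at least $1/4$, and it changes by at most $1/(4n)$. So the likelihood varies by a ratio of at most $2^R(1+1/n)^n\le2^Re$. It follows that $\mathbb E[\phi(\beta_y)\mid W=w]\le42\cdot2^Re$. By (A.3), the first term contributes at most $Cn^2/\lambda$.

*Step 4: the likelihood term.* There are four kinds of index.

- Regular indices contribute at most $16Rn^2\sum_yv_y^2\le Cn^2/\lambda$ in total.
- Solitary indices with $w_i=\sigma_i$ have $\ell_i\ge1/4$. They contribute at most $Cn\le Cn^2/\lambda$.
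- Solitary indices with $w_i\ne\sigma_i$ and $\sigma_i\in\mathcal B$ have $\partial_v\ell_i=0$ by (A.2).
- Each remaining index has $\ell_i\ge\eta_{w_i}\ge c\epsilon$ and contributes at most $C/\epsilon^2$. By (a), $\bar W$ leaves at most $s$ candidates for such an index. Given $(\theta,\bar W)$, each candidate has nonempty type with probability at most $\epsilon$, by (A.1). The expected contribution is at most $Cs/\epsilon$.

Hence $\mathcal I\le C(n^2/\lambda+s/\epsilon+1/\epsilon^2)$. $\square$

### A.3 Proof of part (i)

Take $R=1$ and any design. A procedure with no fit can make one and ignore it. We use the fact that $0\le Z\le u$ and $\mathbb EZ\ge\alpha u$ imply $\Pr(Z\ge\alpha u/2)\ge\alpha/2$.

Call an index a *singleton* if it is alone in its block of $\Pi$. Every solitary index is a singleton. Let $Z$ count the regular singletons. By (A.1),
$$\mathbb E[Z\mid\theta]=\sum_ynp_y(1-p_y)^{n-1}\ge n/8,$$
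so $\Pr(Z\ge n/16)\ge1/16$. Condition on $(\Pi,Z)$ with $Z\ge n/16$. By exchangeability, the regular singletons form a uniformly random $Z$-subset of the singletons.

Put $s=n\sqrt\epsilon/32$. Let $u$ be the number of singletons outside $S_1$, which is a function of $\Pi$.

- If $u\le s$, take $\mathcal B=\{\{1\}\}$. Condition (a) holds. At least $Z-s\ge n/32$ regular singletons lie in $S_1$, so (b) holds with $\lambda=s/32$.
- If $u>s$, take $\mathcal B=\{\varnothing,\{1\}\}$. Condition (a) is trivial, and (b) concerns only $J=\varnothing$. The number of regular singletons outside $S_1$ is at most $u$ and has conditional mean at least $u/16$. With probability at least $1/32$, it is at least $u/32\ge s/32$.

Thus $\bar W$ is $(s/32,s)$-good with probability at least $1/512$. Lemmas A.1 and A.2 bound the worst-case risk below by $c/(n/\sqrt\epsilon+1/\epsilon^2)$. $\square$

### A.4 Proof of parts (ii) and (iii)

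Fix a constant design. The *cell* of a pattern $\sigma$ is $\{i:\sigma_i=\sigma\}$. Let $n_\sigma$ be its size. Say that $J\subseteq[R]$ is *$\alpha$-reachable* if it is the union of distinct patterns $\sigma^1,\dots,\sigma^r$ with $1\le r\le R$ and $\prod_l(n_{\sigma^l}/n)\ge\alpha$.

**Lemma A.3** (Straddling classes). *If $0<\alpha\le1$ and $n\alpha\ge C$, then with probability at least $1/2$, every $\alpha$-reachable $J$ has $|\mathcal K_J|\ge4^{-R-1}n\alpha$.*

*Proof.* Condition on $\theta$ and fix $J$ with its patterns. Let $Q_y$ be the event that type $y$ is drawn exactly once in each of their $r$ cells and nowhere else. Then $Z=\sum_y\mathbf 1_{Q_y}\le|\mathcal K_J|$, and
$$\Pr(Q_y)=\Big(\prod_ln_{\sigma^l}\Big)p_y^r(1-p_y)^{n-r}\ge4^{-R}\alpha/2.$$
For $y\ne z$ and $n\ge2R$,
$$\Pr(Q_y\cap Q_z)\le\Big(\prod_ln_{\sigma^l}\Big)^2(p_yp_z)^r(1-p_y-p_z)^{n-2r}\le\Big(1+\frac{2R}n\Big)\Pr(Q_y)\Pr(Q_z).$$
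Chebyshev's inequality gives $\Pr(Z<\mathbb EZ/2)\le4/\mathbb EZ+8R/n$. This is at most $2^{-R-1}$ when $C$ is large. Take a union bound over $J$. $\square$

Every $J$ with $d_J\ne0$ is the union of a nonempty subfamily of $\mathcal B$. Take a minimal such subfamily. If $J=\varnothing$, it has one member. Otherwise each member contains an element that lies in no other member, so there are at most $R$ members.

*Part (iii).* Let $\mathcal B$ consist of the patterns with nonempty cells. Then (a) holds with $s=0$, and every $J$ with $d_J\ne0$ is $\kappa^R$-reachable. If $n\kappa^R\ge C$, Lemmas A.1–A.3 give risk at least $c/(n\kappa^{-R}+\epsilon^{-2})$. Otherwise $n$ is bounded in terms of $R$ and $\kappa$, and Theorem 3.5 gives risk at least $2^{-11}\epsilon^2/n\ge c_{R,\kappa}\epsilon^2$.

*Part (ii).* If $n\epsilon$ is bounded by a constant depending on $R$, Theorem 3.5 gives risk at least $c\epsilon^2$. So assume $n\epsilon$ is large. We may assume that the procedure uses exactly $R$ distinct sets, by dropping repeats and adding fits that it ignores. Put
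$$b=2^{-R}\epsilon^{1/R},\qquad\mathcal B=\{\sigma:n_\sigma\ge bn\}.$$
A largest cell has a pattern $\sigma^*$ with $n_{\sigma^*}\ge2^{-R}n$, so $\mathcal B$ is nonempty. Condition (a) holds with $s=2^Rbn$.

We claim that every $J$ with $d_J\ne0$ is $\alpha$-reachable for $\alpha=2^{-R}b^{R-1}$.

If $\varnothing\in\mathcal B$, then $J=\varnothing$, and $n_\varnothing/n\ge b\ge\alpha$ because $R\ge2$.

Otherwise, take a minimal subfamily of $\mathcal B$ with union $J$. If it has at most $R-1$ members, its product of cell proportions is at least $b^{R-1}$. If it has $R$ members, minimality forces them to be $\{1\},\dots,\{R\}$. Since $\sigma^*\ne\varnothing$, we can choose $j\in\sigma^*$ and replace $\{j\}$ by $\sigma^*$. The members remain distinct, their union is still $[R]$, and the product is at least $2^{-R}b^{R-1}$. This proves the claim.

Since $n\alpha\ge cn\epsilon$ is large, Lemma A.3 shows that $\bar W$ is $(cnb^{R-1},\,2^Rbn)$-good with probability at least $1/2$. By Lemmas A.1 and A.2, the worst-case risk is at least
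$$\frac{c}{nb^{1-R}+nb/\epsilon+\epsilon^{-2}}\ \ge\ c_R\min\Big\{\epsilon^2,\frac{\epsilon^{1-1/R}}n\Big\}.\qquad\square$$
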